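\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Global stability of the current loop of a non-salient PMSG with a low proportional gain and a high integral gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the current loop, with integral action and without decoupling, of a non-salient Permanent Magnet Synchronous Generator (PMSG). The rotor angle is known, the load torque and the current references are constant, and the viscous friction and the $d$-axis flux at the set point are positive. The known global stability conditions require a proportional gain $k_p$ that grows like the inverse of the friction. We consider any $k_p>-R$, with $R$ the phase resistance. All trajectories are shown to be bounded for every positive integral gain. The loop is shown to be Globally Asymptotically Stable (GAS) when this gain exceeds a threshold which, at a given operating speed, does not depend on the friction. The threshold is explicit up to one dimensionless constant, which comes from a compactness argument and is not computed. At nonzero power, no friction-independent tuning with a positive integral gain exists for $k_p\le -R$. Among such tunings, the growth of the threshold with the speed in generator mode is asymptotically optimal.
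\end{abstract}

\begin{IEEEkeywords}
PMSG, current control, integral action, global stability, robustness, small wind turbine
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{ield} oriented control sets the torque of a PMSG through two linear current controllers. In a small wind turbine the electrical parameters are often poorly known, so it is attractive to use these controllers without decoupling terms. The closed loop is then nonlinear, and its stability depends on the interaction between the currents and the rotor speed.

In \cite{ortega}, Ortega et al.\ proved that a PI current loop is GAS if its proportional gain is high enough. An outer PI speed loop was added to the analysis of non-salient machines in \cite{verrelli}. In \cite{prevost}, Pr\'evost et al.\ treated a state feedback with integral action and an arbitrary $d$-axis reference. To our knowledge, their bound is the least restrictive one available for the non-salient current loop. The bounds of \cite{ortega,prevost} come from quadratic energy functions, in which the friction must dominate a coupling term. They therefore diverge when the friction tends to zero at a fixed nonzero torque. The recent passivity condition of \cite{khoda}, for a related machine model, has the same feature. The reliance on the friction coefficient is named in \cite{ortega} as the main theoretical drawback of the approach.

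This article aims at removing the friction from the tuning rule, by using the integral gain. We keep the setting of \cite[Theorem 1]{prevost}, namely a known rotor angle, constant torque and references, and a positive friction. We also assume that the $d$-axis flux is positive at the set point. Our first contribution is that, for every $k_p>-R$, the loop is GAS as soon as $k_i$ exceeds a threshold which is independent of the friction at a given operating speed. The threshold contains one constant that we do not compute. The second contribution is that all trajectories are bounded whenever $k_p>-R$ and $k_i>0$. The third one is a necessary condition for friction-independent tunings. At nonzero power, it shows that the range of $k_p$ is exact, and it matches our threshold in two asymptotic regimes.

Section \ref{sec:model} gives the model and the problem. The main theorem is stated in Section \ref{sec:design}, and the necessary conditions in Section \ref{sec:robust}. Section \ref{sec:discussion} discusses an example and the limits of the results. All proofs are gathered in the Appendix.

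\section{Modelling of the current loop}\label{sec:model}

\subsection{Generator and rotating system}

With the notation of \cite{prevost}, the machine is described in the $d-q$ frame by
\begin{equation}
\left\{\begin{aligned}
L\,di_d/dt&=v_d-Ri_d+pL\omega i_q,\\
L\,di_q/dt&=v_q-Ri_q-pL\omega i_d-p\phi_f\omega,\\
J\,d\omega/dt&=\tau_b+\tfrac32p\phi_fi_q-b\omega.
\end{aligned}\right.
\end{equation}
The inductance $L$, resistance $R$, number of pole pairs $p$, magnet flux $\phi_f$, inertia $J$ and friction coefficient $b$ are positive. The blades torque $\tau_b$ is constant.

\subsection{Closed loop}

Let $i_{dq}^\#$ be constant references and $e_{dq}=i_{dq}-i_{dq}^\#$. The controller is
\begin{equation}
v_{dq}=-k_pi_{dq}-k_ix_{dq},\qquad \dot x_{dq}=e_{dq},\qquad k_i>0.
\end{equation}
We define
\begin{equation}
r=k_p+R,\quad \psi=\phi_f+Li_d^\#,\quad \tau=\tfrac32p\phi_fi_q^\#,\quad
\omega^*=\frac{\tau+\tau_b}{b},\quad P=-\tau\omega^*.
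\end{equation}
Here $\omega^*$ is the operating speed and $P$ is the converted power, which is positive in generator mode. Let $e_\omega=\omega-\omega^*$ and $e=e_d+je_q$, with $j^2=-1$. Let $e_i\in\mathbb C$ be the deviation of $x_d+jx_q$ from its equilibrium value. The error dynamics are
\begin{equation}\label{eq:cl}
\left\{\begin{aligned}
\dot e_i&=e,\\
L\dot e&=-re-k_ie_i-jpL(\omega^*+e_\omega)e-jp(\psi+jLi_q^\#)e_\omega,\\
J\dot e_\omega&=\tfrac32p\phi_fe_q-be_\omega.
\end{aligned}\right.
\end{equation}

\begin{remark}
The classical PI law $v_{dq}=-k_pe_{dq}-k_ix_{dq}$ only shifts the equilibrium of the integrators. It also leads to \eqref{eq:cl}, so our results apply to it.
\end{remark}

\subsection{Problem statement}

By \cite[Theorem 1]{prevost}, system \eqref{eq:cl} is GAS if
\begin{equation}\label{eq:old}
r>a,\qquad a=\frac{3p^2\phi_f}{4b}\Big(\sqrt{\psi^2+(Li_q^\#)^2}-\psi\Big).
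\end{equation}
We look for gains that make \eqref{eq:cl} GAS for all $b>0$ at once. The operating point is specified by $i_{dq}^\#$ and $\omega^*$. Thus, when $b$ varies, $\tau_b=b\omega^*-\tau$ is the torque that sustains this point.

\begin{assumption}\label{a:flux}
The flux $\psi$ is positive, and $\eta>0$ is a number such that $L|i_q^\#|\le\eta\psi$.
\end{assumption}

Since $\eta$ is arbitrary, this only excludes references that cancel or reverse the magnet flux. The usual choice $i_d^\#=0$ is always covered.

\section{Current controller design}\label{sec:design}

For $r>0$, consider the following three quantities, which have the unit of $k_i$:
\begin{equation}
k_1=\frac{3p^2\phi_f\psi}{2J},\qquad
k_2=\frac{p^2L^3\tau^2}{J^2r^2},\qquad
k_3=\frac{p^2L^2P}{2Jr}.
\end{equation}
We write $f^+=\max(f,0)$.

\begin{theorem}\label{t:main}
For all $\varepsilon>0$ and $\eta>0$, there is a constant $K>0$, depending only on $\varepsilon$ and $\eta$, with the following property. Let Assumption \ref{a:flux} hold, and let $b>0$ and $k_p>-R$.
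\begin{enumerate}
\item[(i)] System \eqref{eq:cl} is GAS and locally exponentially stable if
\begin{equation}\label{eq:new}
k_i\ \ge\ K(k_1+k_2)+k_3^++\varepsilon|k_3|.
\end{equation}
\item[(ii)] For every $k_i>0$, all solutions of \eqref{eq:cl} are bounded on $[0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{t:main} adds to \eqref{eq:old} the whole range $-R<k_p\le a-R$, at the price of a lower bound on $k_i$. In particular, pure integral control ($k_p=0$) with a high gain is globally stabilizing, however small the friction $b>0$ is.
\end{remark}

\begin{remark}
The constant $K$ depends on the machine only through $\eta$. Hence one pair of gains covers any compact set of values of $(R,L,J,\phi_f,i_{dq}^\#,\omega^*)$ on which $r$, $L$, $J$, $\phi_f$ and $\psi$ are positive, together with all $b>0$.
\end{remark}

The proof uses an incremental energy, as in \cite{ortega,prevost}, but this energy no longer decreases. If the loop is not GAS, some solution reaches an energy maximum after a long past. We rescale the solution at this maximum and let $K\to\infty$, in the manner of the blow-up method of \cite{gidas}. By \eqref{eq:cl}, $e_i$ moves like a charged particle tied to a spring, in a magnetic field proportional to the rotor speed. The limit motion is the classical guiding-centre drift \cite{northrop} along a circle, and we show that it is incompatible with an energy maximum. The main difficulty is that this drift is singular when the rotor speed vanishes.

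\section{Robustness analysis}\label{sec:robust}

The next result shows that a condition on $k_i$ cannot be avoided.

\begin{theorem}\label{t:nec}
Let Assumption \ref{a:flux} hold and let $k_i>0$.
\begin{enumerate}
\item[(i)] If $r<a$, there are values of $J>0$ and $\omega^*$ for which the origin of \eqref{eq:cl} is unstable.
\item[(ii)] Fix all the parameters of \eqref{eq:cl} except $b$, with $P\ne0$. If the origin is stable for every $b>0$, then $k_p>-R$ and
\begin{equation}\label{eq:nec}
k_i\ \ge\ k_3-\frac{k_1}{2}+\frac{L\,(k_3^2-k_1^2/4)^+}{r^2+(pL\omega^*)^2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:sharp}
Let Assumption \ref{a:flux} hold and let $P\neq0$. There is a gain $k_i>0$ making \eqref{eq:cl} GAS for every $b>0$ if and only if $k_p>-R$. Let $k_i^*$ be the infimum of these gains. With the other parameters fixed,
\begin{enumerate}
\item[(i)] $k_i^*/k_3\to1$ as $|\omega^*|\to\infty$ in generator mode;
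\item[(ii)] $r^2k_i^*$ stays between two positive constants as $r\to0^+$.
\end{enumerate}
\end{corollary}

At high speed, the friction-independent tuning rule for a generator is therefore, to leading order,
\begin{equation}
k_i\,(k_p+R)>\frac{p^2L^2}{2J}\,P.
\end{equation}

\section{Results and discussion}\label{sec:discussion}

The generator of \cite{prevost} has $p=8$, $R=0.42\ \Omega$, $L=1$ mH, $\phi_f=0.11$ Wb, $J=0.66$ kg\,m$^2$ and $b=0.008$ N\,m\,s/rad. Take $i_d^\#=0$, $i_q^\#=-20$ A and $\omega^*=55$ rad/s, so that $\eta=0.2$ is admissible. Condition \eqref{eq:old} requires $k_p$ to exceed about $0.77\ \Omega$, and about $11.5\ \Omega$ if the friction is ten times lower. Theorem \ref{t:main} applies with $k_p=0$ in both cases. The corresponding values, in $\Omega$/s, are $k_1=1.76$, $k_2\simeq5.8\cdot10^{-4}$ and $k_3\simeq0.17$.

Since the proof gives no numerical value of $K$, these figures show the scales involved but do not certify a particular $k_i$. Like \cite[Theorem 1]{prevost}, our results do not cover the observer, the optimal torque law, sampling or voltage limits. The case $\psi\le0$, which \eqref{eq:old} allows, is not improved here.

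\section{Conclusion}

For a non-salient machine with a constant load, constant references and a positive $d$-axis flux, a high integral gain can replace the friction-dependent lower bound on the proportional gain. At nonzero power, this gives the exact range of $k_p$ for which one tuning is globally stabilizing for all positive friction coefficients. A usable value of $K$ and an extension to salient machines remain to be found.

\section*{Appendix}

\subsection*{Normalization}

If $r>a$, we use the Lyapunov argument of \cite{prevost}. Let $\Psi=|\psi+jLi_q^\#|$ and $V=\frac L2|e|^2+\frac{k_i}2|e_i|^2+\frac{J\Psi}{3\phi_f}e_\omega^2$. Along \eqref{eq:cl}, and also along its linearization,
\[
\dot V=-r|e|^2+pe_\omega\big(Li_q^\#e_d+(\Psi-\psi)e_q\big)-\frac{2b\Psi}{3\phi_f}e_\omega^2 .
\]
This form is negative definite in $(e,e_\omega)$ when $r>a$. LaSalle's theorem then gives all the conclusions of Theorem \ref{t:main}.

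From now on $0<r\le a$, so $i_q^\#\ne0$. Conjugating $e,e_i$ and changing the signs of $e_\omega,\omega^*,i_q^\#$ preserves \eqref{eq:cl} and $P$. We may thus assume $i_q^\#<0$. Take $t_u=\sqrt{L/k_2}$ as the unit of time, and set
\[
z=z_1+jz_2=\frac{3p^2\phi_f}{2J}t_ue_i,\qquad u=u_1+ju_2=\frac{3p^2\phi_f}{2J}t_u^2e,\qquad w=pt_ue_\omega .
\]
System \eqref{eq:cl} becomes
\begin{equation}\label{eq:sys}
\dot z=u,\qquad \dot u=-\rho u-kz-j\sigma u-(\rho+jg)w,\qquad \dot w=u_2-\beta w,\qquad \sigma=\Omega+w,
\end{equation}
where
\[
\rho=\frac{rt_u}{L}=\frac{p|\tau|t_u^2}{J},\qquad \beta=\frac{bt_u}{J},\qquad k=\frac{k_i}{k_2},\qquad g=\frac{k_1}{k_2},\qquad \Omega=pt_u\omega^*=\frac{2k_3}{k_2}.
\]
Assumption \ref{a:flux} reads $\rho\le\eta g$. The inequality $r\le a$ reads $2\rho\beta\le\sqrt{g^2+\rho^2}-g$, which implies $\beta<1/2$.

Define
\[
E=\tfrac12\big(|u|^2+k|z|^2+gw^2\big),\qquad \Lambda=u_2+\rho z_2+\Omega z_1,\qquad c=w-z_2 .
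\]
From \eqref{eq:sys},
\begin{align}
\dot E&=-\rho|u|^2-g\beta w^2-\rho wu_1,\label{eq:E}\\
-wu_1&=kz_2+gw+\dot\Lambda,\label{eq:Lam}\\
\dot c&=-\beta w=-\beta(c+z_2).\label{eq:c}
\end{align}
By \eqref{eq:E}, $E$ grows at most exponentially, so solutions exist for all positive times.

\subsection*{Proof of Theorem \ref{t:main}(i)}

A \emph{peak} of amplitude $Z>0$ is a solution, defined up to $t=0$, such that $E(t)\le E(0)=kZ^2/2$. It is of type A if it is defined on $(-\infty,0]$, and of type B if it is given on an interval $[-t_0,0]$.

\begin{lemma}\label{l:peak}
If \eqref{eq:sys} is not GAS, it has either a peak of type A, or peaks of type B with a common initial state and arbitrarily large amplitudes. If its linearization is not Hurwitz, the linearization has a peak of type A with $Z=1$.
\end{lemma}

\begin{proof}
An unbounded solution gives peaks of type B, by stopping it at running maxima of $E$. In the other cases there is a nonzero solution that is bounded on $(-\infty,0]$. Indeed, if a bounded solution does not tend to zero, its limit set contains one. If the origin is unstable, take solutions starting closer and closer to it, and stop them when they first reach a fixed small sphere. The stopping times tend to infinity, so a limit of their time shifts is such a solution. For the linearization, use an eigenvalue with nonnegative real part. Now shift this solution along times at which $E$ approaches its supremum. A limit of the shifts is a peak of type A. In the linear case it can be scaled to $Z=1$.
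\end{proof}

\subsubsection*{Step 1. Estimates at a peak}

Fix $\varepsilon,\eta$ and suppose that no $K$ works. Then there is a sequence of systems \eqref{eq:sys} for which the conclusion fails, with $0<\beta<1/2$, $\rho\le\eta g$ and, by \eqref{eq:new},
\begin{equation}\label{eq:seq}
\frac{1+\rho+g}{k}\to0,\qquad -\frac2\varepsilon\le\frac\Omega k\le\frac{2}{1+\varepsilon}.
\end{equation}
Choose a peak for each of them by Lemma \ref{l:peak}. We omit the index of the sequence and pass to subsequences freely. Constants $C$ do not depend on the index. Peaks of the linearization are treated at the end of Step 2.

For peaks of type B, we take $Z$ so large that $\beta Z/k\to\infty$ and $E(-t_0)\le E(0)/2$. We also take it so large that the bounds on $c$ and $y$ derived below hold at $t=-t_0$. These bounds come from stable first-order equations. They propagate from the initial time for type B, and they follow from boundedness on $(-\infty,0]$ for type A.

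The definition of a peak and \eqref{eq:c} give
\begin{equation}\label{eq:bounds}
|z|\le Z,\qquad |u|\le\sqrt kZ,\qquad |c|\le Z,\qquad |w|\le2Z,\qquad |\Lambda|\le CkZ .
\end{equation}
Integrating \eqref{eq:E} and \eqref{eq:Lam} yields
\begin{equation}\label{eq:peak}
\frac{E(0)-E(-T)}{\rho}+\int_{-T}^0\Big(|u|^2+\frac\beta\eta w^2\Big)dt
\le-\int_{-T}^0wu_1\,dt\le k\int_{-T}^0z_2\,dt+2gZT+CkZ .
\end{equation}
Both terms on the left are nonnegative. Moreover $\frac d{dt}|u|\le CkZ$ almost everywhere, so $|u(t-s)|\ge|u(t)|-CkZs$ for $s\ge0$. Since $|u(t)|\le CkZ$, this gives
\begin{equation}\label{eq:ramp}
|u(t)|^3\le CkZ\int_{t-1}^t|u|^2 .
\end{equation}

Peaks of type A satisfy in addition
\begin{equation}\label{eq:c0}
c(0)\le C\beta Z .
\end{equation}
To see this, put $H=E-\rho\Lambda$ and $F=H+\rho(k+g)c/\beta$. By \eqref{eq:E}--\eqref{eq:c},
\[
\dot F\le\rho(kz_2+gw)-\rho(k+g)w=-\rho kc=-\frac{\beta k}{k+g}(F-H).
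\]
As $F$ is bounded on $(-\infty,0]$, we get $F(0)\le\sup H\le E(0)+\rho\sup|\Lambda|$. Hence $(k+g)c(0)\le2\beta\sup|\Lambda|$, which proves \eqref{eq:c0}.

\subsubsection*{Step 2. Moderate amplitudes}

Suppose that $Z/k\to\lambda<\infty$, so that the peaks are of type A. Let $\Omega/k\to\nu<2$ and $\beta\to\beta_0$. Put $(\zeta,U,W)=(z,u,w)/Z$.

The first inequality of \eqref{eq:peak} and $|W|\le2$ give $\int_{-T}^0|U|^2\le4T$ and $E(0)-E(-T)\le4\rho Z^2T$. Thus $\zeta$ and $W$ converge locally uniformly, and $U$ converges weakly in $L^2_{\rm loc}$. By \eqref{eq:ramp}, $|u|^2=O(k^{2/3}Z^2)$ on compact intervals. Also $gw^2=o(kZ^2)$. The definition of $E$ then shows that $|\zeta|\to1$.

Divide the equation for $u$ by $kZ$ and pass to the limit in the sense of distributions. The limits, denoted by the same letters, satisfy
\[
|\zeta|=1,\qquad \dot\zeta=U,\qquad \Sigma U=j\zeta,\qquad \dot W=U_2-\beta_0W,\qquad \Sigma=\nu+\lambda W .
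\]
By weak lower semicontinuity,
\begin{equation}\label{eq:lim1}
\int_{-T}^0|U|^2dt\le-\int_{-T}^0WU_1\,dt\qquad\text{for all }T>0 .
\end{equation}

The function $\Sigma$ is locally $1/2$-H\"older, because $\dot\Sigma\in L^2_{\rm loc}$. Also $\Sigma^{-2}=|U|^2$ is locally integrable. Hence $\Sigma$ has no zero. Write $\zeta=e^{j\theta}$, so that $\dot\theta=1/\Sigma$. As $\Sigma$ is bounded, $\Theta=|\theta(0)-\theta(-T)|$ tends to infinity with $T$. In the variable $\theta$,
\[
\cos\theta=W_\theta+\beta_0\Sigma W .
\]
The product $\Sigma WW_\theta$ is the derivative of a polynomial in $W$, so its integral is bounded. Integrating by parts, we obtain, as $T\to\infty$,
\[
-\int_{-T}^0WU_1\,dt=\int_{\theta(-T)}^{\theta(0)}W_\theta\cos\theta\,d\theta+O(1)=\int_{\theta(-T)}^{\theta(0)}W_\theta^2\,d\theta+O(1).
\]
If $\Sigma<0$, the last integral is nonpositive. This contradicts \eqref{eq:lim1}, since $|U|\ge1/\sup|\Sigma|$.

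If $\Sigma>0$, that integral is at most $\int\cos^2\theta\,d\theta+O(1)=\Theta/2+O(1)$. The left side of \eqref{eq:lim1} is at least $\Theta^2/T$. Therefore
\begin{equation}\label{eq:two}
\liminf_{T\to\infty}T/\Theta\ge2 .
\end{equation}
If $\beta_0>0$, then $\int_{-T}^0W\,dt=O(1)$ by \eqref{eq:c}, and the Cauchy--Schwarz inequality gives
\[
T^2\le\int_{-T}^0\Sigma\,dt\int_{-T}^0\frac{dt}\Sigma=(\nu T+O(1))\Theta .
\]
If $\beta_0=0$, then $W-\sin\theta$ is a constant, which is nonpositive by \eqref{eq:c0}. Hence $T=\int\Sigma\,d\theta\le\nu\Theta+O(1)$. In both cases $\limsup T/\Theta\le\nu<2$, which contradicts \eqref{eq:two}.

For the linearization, $\sigma$ is replaced by $\Omega$. The relations \eqref{eq:E}, \eqref{eq:c}, \eqref{eq:bounds}, \eqref{eq:ramp} and the first inequality of \eqref{eq:peak} remain true. The argument above then applies with $\lambda=0$, in which case $T=\nu\Theta$ when $\Sigma>0$ and \eqref{eq:c0} is not needed. So these peaks are excluded too.

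\subsubsection*{Step 3. The limit at large amplitudes}

It remains to treat $Z/k\to\infty$. Define
\[
M=\min\big(Z,\sqrt{kZ/\beta}\big),\quad T_0=\frac Mk,\quad \mu=\frac MZ,\quad \delta=\frac{\beta M^2}{kZ},\quad \ell^2=(\sqrt k+\rho+1)Z .
\]
Then $\max(\mu,\delta)=1$, and
\begin{equation}\label{eq:scales}
\sqrt{kZ}\le M\le Z,\qquad T_0\to\infty,\qquad \Omega=o(M),\qquad Z=o(\ell^2),\qquad \ell^2=o(kZ).
\end{equation}
For type B, \eqref{eq:peak} with $T=t_0$ gives $t_0+1\ge Z/(C\rho)$, so $t_0/T_0\to\infty$. We can therefore work on any window $[-ST_0,0]$ with $S$ fixed. Constants may depend on $S$.

On such a window, \eqref{eq:peak} gives $E(0)-E(t)\le C\rho ZM=o(kZ^2)$ and
\begin{equation}\label{eq:budget}
\int\big(|u|^2+\dot w^2\big)dt\le CZM .
\end{equation}
By \eqref{eq:ramp}, $|u|^3\le CkZ^3$. As in Step 2, it follows that $|z|/Z\to1$ uniformly on the window.

We now replace $\sigma^2/2$ by a more regular variable. Let
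\[
y=\tfrac12\sigma^2-u_1-(\rho-2\beta)z_1,\qquad x=\alpha_1z_1+\frac{\rho w+\beta\Omega\sigma}{k},\qquad \alpha_1=1-\frac{2\beta(\rho-2\beta)}k .
\]
Using \eqref{eq:sys} and \eqref{eq:bounds}, one checks that
\begin{equation}\label{eq:y}
\dot y+2\beta y=kx,\qquad |y-\tfrac12\sigma^2|\le\ell^2 .
\end{equation}
Since $|x|\le CZ$, we get $|y|\le CkZ/\beta$. Together with \eqref{eq:bounds}, this gives $|\sigma|+|w|\le CM$. As $\alpha_1\to1$ and $\beta M\le\sqrt{kZ}=o(Z)$, we also have $x=z_1+o(Z)$.

Put $s=t/T_0$, with primes for $d/ds$, and $(\zeta,W,\Gamma,Y)=(z/Z,\,w/M,\,c/Z,\,y/M^2)$. These functions are bounded independently of $S$, and
\[
\zeta_2=\mu W-\Gamma,\qquad \Gamma'=-\delta W,\qquad \mu Y'+2\delta Y=\zeta_1+o(1),\qquad Y=\tfrac12W^2+o(1).
\]
They converge locally uniformly along a subsequence. To prove it, we use the following fact. If the squares of continuous real functions $f$ converge locally uniformly, then the $f$ are locally equicontinuous. Indeed, on any interval the oscillation of $f$ is at most twice that of $|f|$.

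We may assume that $\mu$, $\delta$ and $\Gamma$ converge. If $\lim\mu>0$, then $Y$ is uniformly Lipschitz. We obtain in turn the convergence of $Y$, $W$, $\zeta_2$ and $\zeta_1$, using $\zeta_1^2=1-\zeta_2^2+o(1)$ for the last one. If $\mu\to0$, then eventually $\delta=1$, and $\zeta_2$ converges, hence so does $\zeta_1$. Variation of constants, on a slightly longer window, gives $2Y-\zeta_1\to0$. So $W$ converges.

The limits are bounded and continuous on $(-\infty,0]$, and satisfy
\begin{equation}\label{eq:lim2}
|\zeta|=1,\qquad \zeta_2=\mu W-\Gamma,\qquad \Gamma'=-\delta W,\qquad \tfrac\mu2(W^2)'=\zeta_1-\delta W^2 .
\end{equation}
For $\mu=0$, the last equation means $\zeta_1=W^2$. Dividing \eqref{eq:peak} by $ZM$ gives
\begin{equation}\label{eq:lim3}
\int_{-S}^0\Big(\zeta_2-\frac\delta\eta W^2\Big)ds\ge0\qquad\text{for all }S>0 .
\end{equation}

Finally, the guiding-centre variable satisfies
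\[
\frac d{dt}\Big(z-j\frac{u+\rho z}\sigma\Big)=j\frac{kz+(\rho+jg)w}\sigma+j\frac{(u+\rho z)\dot w}{\sigma^2}.
\]
Integrate this identity over a compact interval on which the limit $W$ does not vanish, so that $|\sigma|\ge M/C$. Since $|u+\rho z|\le\ell^2$, the correction on the left is $O(\ell^2/M)$. The term in $(\rho+jg)w$ contributes $O((\rho+g)T_0)$. By \eqref{eq:budget}, the last term contributes $O(\ell^2\sqrt{T_0ZM}/M^2)=O(\ell^2/k)$. All three are $o(Z)$, hence
\begin{equation}\label{eq:drift}
\zeta'=j\zeta/W\qquad\text{wherever }W\ne0 .
\end{equation}

\subsubsection*{Step 4. The limit cannot rest at $\zeta=j$}

The constant state $W=0$, $\zeta=j$ satisfies \eqref{eq:lim2}--\eqref{eq:drift}. To exclude it, we return to the system before the limit.

\begin{lemma}\label{l:rest}
There is no interval of positive length on which the limit satisfies $W=0$ and $\zeta=j$.
\end{lemma}

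\begin{proof}
Suppose there is one, which we take compact. Let $I$ be the corresponding interval of the time $t$, let $T$ be its length, which is a fixed multiple of $T_0$, and let $D=kZT$. Put $\xi=\dot y/k=x-2\beta y/k$. Uniformly on $I$, we have $\sigma=o(M)$ and $z_2=Z+o(Z)$, while $x$, $\beta y/k$ and $\xi$ are $o(Z)$.

Let $\alpha_2=(\rho+\beta\Omega)/k=O(1)$, so that $\dot x=\alpha_1u_1+\alpha_2\dot w$. By \eqref{eq:budget},
\begin{equation}\label{eq:D}
\int_I\big(|u|^2+\dot w^2+\dot x^2\big)\le CD .
\end{equation}
Set $v=\alpha_1u_2-\alpha_2u_1$, so that $|v|\le C|u|\le C\ell^2$. The equation for $u_2$ and the definition of $y$ give
\[
\sigma\dot x+\dot v=-\alpha_1(kz_2+gw+\rho u_2)+\alpha_2\big(k\xi+(\rho-2\beta)u_1\big)\le-\tfrac34kZ+C(1+\rho)|u| .
\]
We have $1+\rho\le\ell$ and $1+\rho=o(k)$. Young's inequality therefore yields
\begin{equation}\label{eq:key}
\tfrac12kZ\le-\sigma\dot x-\dot v+o(\ell/Z)\,|u|^2\qquad\text{on }I .
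\end{equation}

Split $I$ into $\mathcal H=\{y>2\ell^2\}$ and $\mathcal L=\{y\le2\ell^2\}$. Each has finitely many components, since $y$ is real-analytic. By \eqref{eq:y},
\[
|\sigma|\ge\ell\ \text{ and }\ \sqrt{2y}\ge|\sigma|/2\ \text{ on }\mathcal H,\qquad
|\sigma|\le3\ell\ \text{ and }\ 2\ell^2-y\le3\ell^2\ \text{ on }\mathcal L .
\]
Let $m=\operatorname{sign}(\sigma)(\sqrt{2y}-2\ell)$ on $\mathcal H$ and $m=0$ on $\mathcal L$. Then $|\sigma-m|\le4\ell$. Moreover $\ell\int_I|\dot x|\le C\ell\sqrt{TD}=o(D)$ and $\ell^2=o(D)$. Integrating \eqref{eq:key} gives, uniformly over the intervals $I'\subset I$,
\begin{equation}\label{eq:key2}
\tfrac12kZ\,|I'|\le-\int_{I'}m\dot x+o(D).
\end{equation}
We shall find an interval of length at least $T/2$ on which $\int m\dot x=o(D)$. This contradicts \eqref{eq:key2}.

\emph{a) Choice of the interval.} By \eqref{eq:key2}, every component of $\mathcal L$ has length $o(T)$. On a component $I'$ of $\mathcal H$, the sign of $\sigma$ is constant. Dividing \eqref{eq:key} by $|\sigma|$ and integrating by parts gives
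\[
\tfrac12kZ\int_{I'}\frac{dt}{|\sigma|}\le2\sup|x|+C\ell+\frac{CD}{\ell^2}+o(D/Z)\le CZ .
\]
Hence $|I'|\le C\sup_I|\sigma|/k=o(T)$ as well.

Let $\mathcal N$ be the set of zeros of $\xi$ in $\mathcal L$. By Rolle's theorem, there is a point of $\mathcal N$ between any two components of $\mathcal H$. An interval that avoids $\mathcal N$ thus meets at most three components of $\mathcal H$ and $\mathcal L$, and has length $o(T)$. So $I$ contains an interval $I_*$ of length at least $T/2$ with both ends in $\mathcal N$. From now on, $\mathcal H$, $\mathcal L$ and all integrals are restricted to $I_*$.

\emph{b) Estimate on $\mathcal L$.} We have $\dot x=\dot\xi+2\beta\xi$, and $\xi$ vanishes at the ends of $I_*$. Hence $\int\dot\xi^2\le\int\dot x^2\le CD$. We now integrate the derivative of $(2\ell^2-y)^+\xi^3$, as in the usual proof of the Gagliardo--Nirenberg inequality:
\[
k\int_{\mathcal L}\xi^4=3\int_{\mathcal L}(2\ell^2-y)\xi^2\dot\xi\le C\ell^2\sqrt D\,\Big(\int_{\mathcal L}\xi^4\Big)^{1/2}.
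\]
By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{eq:low}
\int_{\mathcal L}\xi^2\big(|\dot\xi|+|\dot x|\big)\le C\frac{\ell^2}kD=o(ZD).
\end{equation}

\emph{c) A weighted estimate.} Define
\[
X=\xi+\frac{2\beta}k(y-2\ell^2)^+,\qquad h=\frac1{\max(|\sigma|,\ell)} .
\]
Then $|X|\le Z$, and $X$ vanishes at the ends of $I_*$. We have $X=\xi$ on $\mathcal L$ and $\dot X=\dot x$ on $\mathcal H$. Also $h\le1/\ell$ and $|\dot h|\le|\dot w|/\ell^2$ almost everywhere.

Multiply \eqref{eq:key} by $X^2h$ and integrate. The last term gives $o(ZD)$. By \eqref{eq:scales} and \eqref{eq:D}, the term in $\dot v$ gives
\[
\int v\,(2X\dot Xh+X^2\dot h)\le C\Big(\frac Z\ell+\frac{Z^2}{\ell^2}\Big)D=o(ZD).
\]
The integral of $-\sigma hX^2\dot x$ over $\mathcal L$ is $o(ZD)$ by \eqref{eq:low}. Over a component of $\mathcal H$, where $\sigma h=\pm1$, it equals the increment of $\mp\xi^3/3$ between the two ends. Every component of $\mathcal L$ contains a zero of $\xi$. So the sum of these increments is at most $\int_{\mathcal L}\xi^2|\dot\xi|=o(ZD)$. Altogether,
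\begin{equation}\label{eq:weighted}
k\int X^2h=o(D).
\end{equation}

\emph{d) Estimate on $\mathcal H$.} Let $I'$ be a component of $\mathcal H$. At both of its ends, $y=2\ell^2$ and $m=0$. The function $(X-\xi)\xi/\sqrt{2y}$ is $\dot y$ times a function of $y$, so its integral over $I'$ is zero. Consequently,
\[
\Big|\int_{I'}m\dot x\Big|=\Big|\int_{I'}X\dot m\Big|=k\int_{I'}\frac{\xi^2}{\sqrt{2y}}\le k\int_{I'}\frac{X^2}{\sqrt{2y}}\le2k\int_{I'}X^2h .
\]
Summing over the components and using \eqref{eq:weighted} gives $\int_{I_*}m\dot x=o(D)$, as announced.
\end{proof}

\subsubsection*{Step 5. The limit does not exist}

At a zero $s<0$ of $W$, the last equation of \eqref{eq:lim2} gives $\zeta_1=0$, so $\zeta_2=\pm1$. For $\mu>0$, this is because the $C^1$ function $W^2$ has a minimum there. By Lemma \ref{l:rest}, $\zeta_2=-1$ on every interval of positive length on which $W=0$.

Call \emph{arc} a component of $\{s<0:W(s)\ne0\}$. An arc is \emph{complete} if both its ends lie in $(-\infty,0)$. On an arc, \eqref{eq:drift} gives $\zeta=e^{j\theta}$ with $\theta'=1/W$. There are three cases.

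\emph{Case 1: $\mu=0$ and $\delta=1$.} By \eqref{eq:lim2}, on an arc $\zeta_2'=W=\pm(1-\zeta_2^2)^{1/4}$, with a fixed sign. So every arc has length at most $S_0=\int_{-1}^1(1-q^2)^{-1/4}dq<\infty$. All arcs are thus complete, except possibly one ending at $0$. On a complete arc, $\zeta_2$ runs from $\mp1$ to $\pm1$. Its length is $S_0$, we have $\int\zeta_2\,ds=0$, and $\int W^2ds$ is a fixed positive number. Outside the arcs, $\zeta_2=-1$ almost everywhere. The integral in \eqref{eq:lim3} therefore tends to $-\infty$ as $S\to\infty$, a contradiction.

\emph{Case 2: $\mu=1$ and $\delta=0$.} Here $\beta Z/k\to0$, so the peaks are of type A and $\beta\to0$. By \eqref{eq:bounds} and \eqref{eq:c0}, $\Gamma$ is a constant in $[-1,0]$. On an arc, $W=\sin\theta+\Gamma$ and $|\theta'|\ge1/2$. The angle $\theta$ makes at most one turn, so every arc has length at most $4\pi$. Thus $W$ has zeros in $(-\infty,0)$. At these zeros $-\Gamma=\zeta_2=\pm1$, which forces $\Gamma=-1$.

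All zeros of $W$ then have $\zeta_2=1$, so they contain no interval. A complete arc is a full turn, with $ds=(1-\sin\theta)|d\theta|$. It has length $2\pi$, and $\int\zeta_2\,ds=-\pi$ on it. This again contradicts \eqref{eq:lim3}.

\emph{Case 3: $\mu>0$ and $\delta>0$.} On an arc, \eqref{eq:lim2} becomes
\[
\mu W_\theta=\cos\theta-\delta W^2 .
\]
We claim that there is no complete arc. By the symmetry $(W,\theta)\mapsto(-W,-\theta)$, it suffices to consider one with $W>0$. On it $\theta$ increases from $\theta_0$ to $\theta_1$, and $W=\cos\theta=0$ at both ends. These angles are finite because $\zeta$ is continuous. Integration gives $\sin\theta_1-\sin\theta_0=\delta\int W^2d\theta>0$, so $\sin\theta_1=1$. Just before $\theta_1$ we then have $\cos\theta>0$, hence $\mu W_\theta\ge-\delta W^2$. This prevents $W$ from reaching zero at $\theta_1$, and the claim follows.

Near $-\infty$, therefore, either $W\equiv0$ or $W$ has no zero. In the first situation $\zeta_2\equiv-1$ there, which contradicts \eqref{eq:lim3}. In the second, $\Gamma$ is monotone and bounded there, so it converges and $W$ is integrable. As $W^2$ is Lipschitz, $W\to0$. Hence $\zeta_2=\sin\theta$ converges as $s\to-\infty$. This is impossible, since $\theta$ is monotone and $|\theta'|\ge1/\sup|W|$.

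Every case is contradictory, so the constant $K$ exists. \qed

\subsection*{Proof of Theorem \ref{t:main}(ii)}

Fix the parameters of \eqref{eq:sys}. Constants may now depend on them. An unbounded solution would give peaks of type B with a common initial state and $Z\to\infty$. For large $Z$, the estimates \eqref{eq:bounds}--\eqref{eq:ramp} hold, and so does \eqref{eq:y}. As in Step 3, $t_0+1\ge Z/C$ and $|y|\le CZ$, so $|w|\le C\sqrt Z$.

Rescale as in Step 3, with $M=\sqrt{kZ/\beta}$ and $T_0=M/k$. On each window $[-ST_0,0]$, \eqref{eq:peak} and \eqref{eq:ramp} give
\[
E(0)-E(t)\le CZ^{3/2},\qquad \int|u|^2dt\le CZ^{3/2},\qquad |u|^3\le CZ^{5/2}.
\]
Thus $u=o(Z)$ and $|\zeta|\to1$. Since $\Gamma'=-W$ and $\zeta_2=-\Gamma+o(1)$, a subsequence of $\zeta$ converges locally uniformly. As $T_0\to\infty$, variation of constants in \eqref{eq:y} gives $2\beta y=k\alpha_1z_1+o(Z)$. By the definitions of $y$ and $\alpha_1$, this means $\beta\sigma^2=kz_1+o(Z)$. So $W$ also converges along a subsequence. The limit satisfies \eqref{eq:lim2} and \eqref{eq:lim3} with $\mu=0$ and $\delta=1$.

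The conclusion of Lemma \ref{l:rest} holds too. Otherwise, on the corresponding time interval $I$, the integral $\int_Ikz_2$ would be of exact order $Z^{3/2}$. But $\int_Igw$ and $\Lambda$ are $O(Z)$, and
\[
\Big|\int_Iwu_1\Big|\le o(M)\Big(|I|\int_I|u|^2\Big)^{1/2}=o(Z^{3/2}),
\]
which contradicts \eqref{eq:Lam}. Case 1 of Step 5 uses only these properties, and it gives the final contradiction. \qed

\subsection*{Proof of Theorem \ref{t:nec}}

Let $\chi=pL\omega^*$ and $Q(s)=Ls^2+rs+k_i$. Up to a positive factor, the characteristic polynomial of the linearization of \eqref{eq:cl} is
\[
\Delta(s)=(Js+b)(Q^2+\chi^2s^2)+\tfrac32p^2\phi_f\,s\,(\psi Q+Li_q^\#\chi s).
\]

(i) Choose $\omega^*$ so that $\chi=-3p^2\phi_fLi_q^\#/(4b)$. At $J=0$,
\[
\Delta=bQ^2+\tfrac32p^2\phi_f\psi\,sQ-b\chi^2s^2 .
\]
This polynomial is divisible by $Q-as=Ls^2+(r-a)s+k_i$, which has a root with positive real part when $r<a$. Such a root persists for small $J>0$, so the origin is unstable.

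(ii) Stability for every $b>0$ implies, by continuity, that $\Delta/(Js)$ at $b=0$ has no root with positive real part. With $\kappa=k_i+k_1/2$, this polynomial is
\[
L^2s^4+2Lrs^3+(r^2+\chi^2+2L\kappa)s^2+\Big(2r\kappa-\frac{p^2L^2P}J\Big)s+\kappa^2-\frac{k_1^2}4 .
\]
Its roots have sum $-2r/L$, so $r\ge0$. If $r=0$, all of them are imaginary. The polynomial is then even, which contradicts $P\ne0$. Hence $r>0$.

Let $a_n$ be the coefficient of $s^n$, so that $a_1=2r(\kappa-k_3)$. The polynomial is a limit of Hurwitz polynomials. The Routh--Hurwitz inequalities therefore hold in the weak form $a_1\ge0$ and $a_1(a_2a_3-a_1a_4)\ge a_0a_3^2$. They read
\[
\kappa\ge k_3,\qquad (\kappa-k_3)(r^2+\chi^2)\ge L\Big(k_3^2-\frac{k_1^2}4\Big),
\]
which is \eqref{eq:nec}. \qed

\subsection*{Proof of Corollary \ref{c:sharp}}

The equivalence follows from Theorems \ref{t:main}(i) and \ref{t:nec}(ii). They also place $k_i^*$ between the right-hand sides of \eqref{eq:nec} and \eqref{eq:new}.

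As $|\omega^*|\to\infty$ in generator mode, $k_1$ and $k_2$ are fixed and $k_3\to+\infty$. Hence $1\le\liminf k_i^*/k_3$ and $\limsup k_i^*/k_3\le1+\varepsilon$ for every $\varepsilon>0$. This proves (i).

As $r\to0^+$, $k_2$ is a fixed positive multiple of $r^{-2}$, while $k_1$ and $k_3$ are $o(k_2)$. Since $Lk_3^2/\chi^2=k_2/4$, the two bounds are equivalent to $k_2/4$ and $Kk_2$. This proves (ii). \qed

\end{document}
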